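\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LJ}{L^{\mathrm{Jac}}}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\CCdim}{CCdim}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\pred}{pred}

\title{Convex Calibration Dimension for the Multi-Label Jaccard Measure:\\
A Short Proof and the Exact Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
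\maketitle

\begin{abstract}
The Jaccard score, also called intersection over union (IoU), rates a
predicted subset of $s$ labels against the true subset.  With
$\Jac(\varnothing,\varnothing)=1$, \citet{zhang2026jaccard} proved that the
convex calibration dimension of the associated loss satisfies
\[
  2^{s-1}\le\CCdim(\LJ)\le2^s-1.
\]
We give a short proof that starts from the definition of calibration.  One
reindexing of a sum shows that Zhang's factorial weights make $2^{s-1}+1$
reports tie, one integral shows that their score matrix is nonsingular, and a
dimension count finishes the argument.

We also close the gap between the two bounds.  A report and its complement can
share one signed coordinate of a piecewise-linear convex surrogate, which gives
$\CCdim(\LJ)=2^{s-1}$ for every $s\ge1$.
\end{abstract}

\section{Introduction}

A multi-label classifier returns a subset of $s$ labels.  Its Jaccard score on
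an instance is the fraction of the labels that are both predicted and true,
among those that are either.  This score is a common criterion in
segmentation, where it is known as IoU \citep{berman2018lovasz}.  As it is
discrete, one usually trains with a convex surrogate on a subset of $\R^d$ and
then decodes a set of labels.

The convex calibration dimension is the least $d$ for which this procedure can
be consistent under all label distributions
\citep{ramaswamy2012classification,ramaswamy2016ccdim}.  The main theorem of
\citet[Theorem~5.2]{zhang2026jaccard} places this dimension between $2^{s-1}$
and $2^s-1$ for the Jaccard loss.  That paper leaves the exact value open.

We make two contributions.  First, we simplify the proof of Zhang's theorem.
We keep Zhang's witness distribution and the plan of combining many tied
reports with a nonsingular score matrix, but replace the argument for each
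step.  The ties were obtained from a double binomial sum, an auxiliary
factorial identity, and Vandermonde's convolution.  Here they follow from
$|A|+|B\setminus A|=|A\cup B|$, which cancels the Jaccard denominator term by
term.  Nonsingularity was obtained from MinHash and M\"obius inversion.  Here
it reduces to positivity of a $2\times2$ matrix.  The last step computed the
two-sided feasible directions of a trigger set and invoked a theorem of
\citet{ramaswamy2016ccdim}.  Here an injective matrix maps a subspace into a
line.

The whole Jaccard-specific argument is in Appendix~\ref{app:bounds} and takes
less than a page.  We also prove the two general calibration facts that it
needs, whose counterparts are quoted in the original.  Beyond elementary
linear algebra and convexity, we use only the existence of subgradients.

Second, we show that the lower bound is the exact value:
\[
  \CCdim(\LJ)=2^{s-1}.
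\]
On every outcome, reporting all labels is at least as good as a suitable
random choice between a set and its complement.  This lets the two sets occupy
opposite halves of one coordinate axis without destroying convexity.  The
proof of Zhang's theorem does not depend on this refinement.

\section{Setup and calibration background}\label{sec:setup}

Throughout, $s\ge1$, and $\cY$ is the family of all $N=2^s$ subsets of
$[s]=\{1,\ldots,s\}$.  An outcome $A\in\cY$ and a report $B\in\cY$ have score
\[
  \Jac(A,B)=\frac{|A\cap B|}{|A\cup B|}
  \quad\text{if }A\cup B\ne\varnothing,
  \qquad
  \Jac(\varnothing,\varnothing)=1.
\]
The score matrix $S$ and the loss matrix $L=\LJ$ have entries
$S_{A,B}=\Jac(A,B)$ and $L_{A,B}=1-S_{A,B}$.  We write $\Delta_N$ for the
probability vectors on $\cY$, $\delta_B$ for a point mass, and $\one$ for the
all-ones vector.  For $\cA\subseteq\cY$, we identify $\R^{\cA}$ with the
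vectors that vanish outside $\cA$, and $S_{\cA,\cA}$ is the corresponding
principal submatrix.

A \emph{weight vector} is a nonzero $p\in\R_+^{\cY}$.  Since $S$ is symmetric,
its Bayes-optimal reports are
\[
  \opt(p)=\arg\min_{B\in\cY}\,(p^\top L)_B=\arg\max_{B\in\cY}\,(Sp)_B.
\]
A convex surrogate of dimension $d\ge0$ is a map $\psi:\cC\to\R_+^{\cY}$ with
convex coordinates $\psi_A$, defined on a nonempty convex set
$\cC\subseteq\R^d$.  It is \emph{calibrated} if some link $\pred:\cC\to\cY$
satisfies
\begin{equation}\label{eq:calibration}
  \inf_{u\in\cC:\ \pred(u)\notin\opt(p)}p^\top\psi(u)
  >\inf_{u\in\cC}p^\top\psi(u)
\end{equation}
for all $p\in\Delta_N$, where $\inf\varnothing=+\infty$.  By scaling,
\eqref{eq:calibration} then holds for all weight vectors.  The least dimension
of a calibrated convex surrogate is $\CCdim(L)$ \citep{ramaswamy2016ccdim}.

The next two lemmas hold for any nonnegative loss matrix on $\cY$, and both
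are known in substance (see Section~\ref{sec:related}).  The first uses the
expected loss of a random report as a surrogate.

\begin{lemma}[Randomized reports]\label{lem:random}
Let $\cC\subseteq\R^d$ be convex and let $\lambda:\cC\to\Delta_N$.  Suppose
that $\psi(u)=L\lambda(u)$ has convex coordinates and that, for each
$p\in\Delta_N$, the image of $\lambda$ contains $\delta_B$ for some
$B\in\opt(p)$.  Then $\CCdim(L)\le d$.  In particular, $\CCdim(L)\le N-1$.
\end{lemma}

\begin{lemma}[Common optimal report]\label{lem:flat}
Suppose that a calibrated convex surrogate of dimension $d$ exists, and let
$p$ be a weight vector with support $\cA$.  Then there are a report $B_0$ and
a linear subspace $V\subseteq\R^{\cA}$ such that $p\in V$,
$\dim V\ge|\cA|-d$, and $B_0\in\opt(q)$ for every weight vector $q\in V$.
\end{lemma}

\noindent
Both are proved in Appendix~\ref{app:general}.

\section{Related work}\label{sec:related}

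\paragraph{Jaccard matrices.}
On nonempty sets, the Jaccard matrix is positive semidefinite by
\citet{gower1971coefficient} and positive definite by
\citet{bouchard2013positive}.  The classical arguments expand $1/|A\cup B|$ in
an infinite series of kernels, while \citet{zhang2026jaccard} uses MinHash.
We follow the classical route with an integral in place of the series.
Writing a reciprocal kernel as an integral of Kronecker powers is a standard
device; \citet[Lemma~5.2]{gadde2025monotones}, for example, apply it to
Hamming distances.

\paragraph{Convex surrogates for IoU.}
The Lov\'asz hinge \citep{yu2015lovasz,berman2018lovasz} has dimension $s$,
but is inconsistent for non-modular targets \citep{finocchiaro2022structured}.
\citet{zhang2026jaccard} also constructs polynomial-dimensional surrogates
with a positive regret floor, which we do not revisit.
Lemma~\ref{lem:random} is an elementary case of the embedding idea of
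\citet{finocchiaro2020embedding,finocchiaro2024embedding}: place the reports
in $\R^d$ and extend the loss convexly.  To our knowledge, the placement in
Section~\ref{sec:exact} is new for the Jaccard loss.

\paragraph{Prediction dimension.}
The bound $N-1$ is due to \citet{ramaswamy2016ccdim}, and
Lemma~\ref{lem:flat} is a form of their Theorem~16.  Its formulation follows
the flats of \citet[Lemma~11]{finocchiaro2021unifying}, who treat surrogates
that attain their minima; see also \citet{agarwal2015consistent}.  Our proof
is the subgradient argument of these papers, applied to the usual perturbation
function of convex duality \citep{rockafellar1970convex} so that attainment is
not needed.  The only earlier proof of an exponential lower bound for the
Jaccard loss that we know is that of \citet{zhang2026jaccard}.  For the $F_1$
loss the dimension is $\Theta(s^2)$ \citep{zhang2026f1rank}.

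\section{Nonsingularity of the score matrix}

The lower bound needs one principal submatrix of $S$ to be nonsingular.  The
following known fact covers all of them.

\begin{lemma}[Positive definiteness]\label{lem:pd}
The matrix $S$ is positive definite.
\end{lemma}

\noindent
The proof, in Appendix~\ref{app:pd}, substitutes
$1/|A\cup B|=\int_0^1t^{|A\cup B|-1}\,dt$.  The integrand factors over the
labels.

\begin{remark}[Rank of the loss matrix]
The rank theorem of \citet[Theorem~4.2]{zhang2026jaccard} is not needed below,
but it follows from Lemma~\ref{lem:pd} essentially as in that paper.  The
indicator $e$ of the $s+1$ sets of size at most one satisfies $Se=\one$.  If
$Lx=0$, then $Sx=(\one^\top x)\one$, so $x=(\one^\top x)e$.  Summing
coordinates gives $\one^\top x=0$, and hence $x=0$.  Thus $S$ and $L$ have
rank $2^s$, and the columns of $L$ have affine dimension $2^s-1$.
\end{remark}

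\section{The exponential calibration-dimension bounds}

Let $\cU=\{A\in\cY:1\in A\}$ and $\cA=\cU\cup\{\varnothing\}$, so that
$|\cA|=2^{s-1}+1$.  Up to normalization, the witness of
\citet{zhang2026jaccard} is the weight vector with support $\cA$ given by
\begin{equation}\label{eq:witness}
  p_A=\frac1{(|A|-1)!}\quad(A\in\cU),
  \qquad
  p_\varnothing=\kappa:=\sum_{A\in\cU}\frac1{|A|!}.
\end{equation}

\begin{lemma}[Factorial weights]\label{lem:tie}
The vector $p$ in~\eqref{eq:witness} satisfies $\cA\subseteq\opt(p)$.
\end{lemma}

\noindent
The proof, in Appendix~\ref{app:tie}, uses the fact that adding a label of $B$
to $A$ leaves $A\cup B$ unchanged.

\begin{theorem}[Exponential bounds; \citealp{zhang2026jaccard}]
\label{thm:bounds}
For all $s\ge1$,
\[
  2^{s-1}\le\CCdim(\LJ)\le2^s-1.
\]
\end{theorem}

\noindent\emph{Proof sketch.}
Lemma~\ref{lem:random} gives the upper bound.  For the lower bound, apply
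Lemma~\ref{lem:flat} to $p$.  The reports in $\cA$ tie with $B_0$ at $p$ and
cannot overtake it in any direction within $V$, so they tie on all of $V$.
The nonsingular matrix $S_{\cA,\cA}$ therefore maps $V$ into the constant
vectors, and $|\cA|-d\le\dim V\le1$.  Appendix~\ref{app:count} has the
details.

\section{A matching upper bound}\label{sec:exact}

Write $B^c=[s]\setminus B$.  Since $|B|\le|A\cup B|$, we have
$|B|\Jac(A,B)\le|A\cap B|$.  Adding the same inequality for $B^c$ gives
\begin{equation}\label{eq:complement}
  |B|\Jac(A,B)+|B^c|\Jac(A,B^c)\le|A|=s\Jac(A,[s]).
\end{equation}
This suggests placing the report $[s]$ at the origin, with $B$ and $B^c$ on
opposite sides of it.

Let $\cP=\cU\setminus\{[s]\}$.  The sets $\varnothing$ and $[s]$, together
with the pairs $B,B^c$ for $B\in\cP$, list $\cY$ without repetition.  For
$u=(u_\varnothing,(u_B)_{B\in\cP})\in\R^{2^{s-1}}$, define $\lambda(u)$ by
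\begin{equation}\label{eq:lambda}
  \lambda_\varnothing=u_\varnothing,\qquad
  \lambda_B=|B|\,u_B^+,\quad
  \lambda_{B^c}=|B^c|\,u_B^-\quad(B\in\cP),\qquad
  \lambda_{[s]}=1-\sum_{D\ne[s]}\lambda_D,
\end{equation}
where $t^\pm=\max(\pm t,0)$.  Let
$\cC=\{u:u_\varnothing\ge0,\ \lambda_{[s]}(u)\ge0\}$.

\begin{theorem}[Exact CC-dimension]\label{thm:exact}
For all $s\ge1$,
\[
  \CCdim(\LJ)=2^{s-1}.
\]
\end{theorem}

\noindent\emph{Proof sketch.}
Each coordinate of $L\lambda(u)$ is a sum of piecewise-linear functions of one
variable, with breaks only at zero.  Inequality~\eqref{eq:complement} says
that the slope does not decrease at any break.  Hence Lemma~\ref{lem:random}
applies on $\cC$, and Theorem~\ref{thm:bounds} supplies the lower bound.
Appendix~\ref{app:exact} has the details.

\begin{remark}[The other empty-set convention]\label{rem:empty}
If $\Jac(\varnothing,\varnothing)=0$, the same arguments give
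$\CCdim(\LJ)=2^{s-1}-1$; see Appendix~\ref{app:empty}.  So the lower bound of
\citet{zhang2026jaccard} for that convention is also exact.
\end{remark}

\section{Conclusion}

The exponential lower bound for the Jaccard loss rests on two elementary
properties of the denominator $|A\cup B|$.  It cancels under factorial
weights, and its reciprocal is an integral of products over the labels.
Pairing each report with its complement shows that the resulting bound
$2^{s-1}$ is attained.  It would be interesting to know whether a similar
sharing of coordinates can narrow the constant-factor gap for the $F_1$ loss
left by \citet{zhang2026f1rank}.

\appendix

\section{Proofs of the general calibration lemmas}\label{app:general}

\subsection{Proof of Lemma~\ref{lem:random}}

\begin{proof}
Let $\pred(u)$ be a report of largest mass under $\lambda(u)$; this mass is at
least $1/N$.  Fix $p\in\Delta_N$, and put $m=\min_B(p^\top L)_B$ and
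$r_B=(p^\top L)_B-m\ge0$.  Then
\[
  p^\top\psi(u)=m+\sum_{B\in\cY}\lambda_B(u)\,r_B\ge m+\frac{r_{\pred(u)}}N.
\]
By hypothesis the value $m$ is attained.  The finitely many $r_B$ with
$B\notin\opt(p)$ are positive, so~\eqref{eq:calibration} holds.  For the last
assertion, let $\lambda$ be an affine bijection from a simplex in $\R^{N-1}$
onto $\Delta_N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:flat}}

We use the fact that a convex function $\R^n\to(-\infty,+\infty]$ that is
finite near a point has a subgradient there
\citep[Theorem~23.4]{rockafellar1970convex}.

\begin{proof}
Passing to the affine hull of $\cC$ does not increase $d$, so assume that
$\cC$ has an interior point.  Set $\psi_A=+\infty$ outside $\cC$.  All sums
below run over $A\in\cA$.  The function
\[
  \phi(z)=\inf_{u\in\R^d}\sum_Ap_A\psi_A(u+z_A),
  \qquad z\in(\R^d)^{\cA},
\]
is nonnegative and finite near $0$.  It is convex, being a partial infimum of
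a jointly convex function.  Write a subgradient at $0$ as
$(p_Ag_A)_{A\in\cA}$, with $g_A\in\R^d$.  Since $\phi(w,\ldots,w)=\phi(0)$ for
all $w\in\R^d$, we have $\sum_Ap_Ag_A=0$.  Thus
\[
  V=\Bigl\{q\in\R^{\cA}:\sum_Aq_Ag_A=0\Bigr\}
\]
contains $p$ and has dimension at least $|\cA|-d$.

Put $h_A(u)=\psi_A(u)-g_A^\top u$, so that $q^\top\psi=\sum_Aq_Ah_A$ on $\cC$
for every $q\in V$.  Taking $u=0$ in the definition of $\phi(z)$ and using the
subgradient inequality gives
\begin{equation}\label{eq:decoupled}
  \sum_Ap_Ah_A(z_A)\ge\phi(0)=\inf_{u\in\cC}p^\top\psi(u)
  \qquad\text{for all }z\in\cC^{\cA}.
\end{equation}
Choose $u_n\in\cC$ with $p^\top\psi(u_n)=\phi(0)+\varepsilon_n$ and
$\varepsilon_n\to0$.  After passing to a subsequence, $\pred(u_n)$ is a fixed
report $B_0$.  In~\eqref{eq:decoupled}, set one $z_A$ equal to $u$ and all the
others equal to $u_n$.  This yields
\[
  h_A(u_n)\le h_A(u)+\varepsilon_n/p_A
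  \qquad(A\in\cA,\ u\in\cC).
\]
For a weight vector $q\in V$, multiplying by $q_A$ and summing shows that
$q^\top\psi(u_n)\to\inf_{u\in\cC}q^\top\psi(u)$.  By~\eqref{eq:calibration},
$B_0\in\opt(q)$.
\end{proof}

\section{Proofs for the exponential bounds}\label{app:bounds}

\subsection{Proof of Lemma~\ref{lem:pd}}\label{app:pd}

\begin{proof}
Unless $A=B=\varnothing$, we have
$\Jac(A,B)=\sum_{k\in A\cap B}\int_0^1t^{|A\cup B|-1}\,dt$.  Hence
\[
  x^\top Sx
  =x_\varnothing^2
  +\sum_{k=1}^s\int_0^1\sum_{A,B\ni k}x_Ax_B\,t^{|A\cup B|-1}\,dt.
\]
For $A,B\ni k$, each label $j\ne k$ contributes to $t^{|A\cup B|-1}$ a factor
$t$ if $j\in A\cup B$, and a factor $1$ otherwise.  So
$(t^{|A\cup B|-1})_{A,B\ni k}$ is the $(s-1)$-fold Kronecker power of
$\bigl(\begin{smallmatrix}1&t\\t&t\end{smallmatrix}\bigr)$, and is therefore
positive definite for $0<t<1$.  Thus the $k$th integral is nonnegative, and it
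vanishes only if $x_A=0$ for all $A\ni k$.  It follows that $x^\top Sx>0$ for
$x\ne0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tie}}\label{app:tie}

\begin{proof}
Let $B\in\cU$ and $k\in B\setminus\{1\}$.  The map $A\mapsto A\cup\{k\}$ is a
bijection from the members of $\cU$ that omit $k$ to those that contain it.
It preserves $A\cup B$, and $p_{A\cup\{k\}}=1/|A|!$.  Therefore
\[
  \sum_{A\in\cU:\,k\in A}\frac{p_A}{|A\cup B|}
  =\sum_{A\in\cU:\,k\notin A}\frac1{|A|!\,|A\cup B|}.
\]
Using this for $k\ne1$, and $p_A=|A|/|A|!$ for $k=1$, we get
\[
  (Sp)_B
  =\sum_{k\in B}\ \sum_{A\in\cU:\,k\in A}\frac{p_A}{|A\cup B|}
  =\sum_{A\in\cU}\frac{|A|+|B\setminus A|}{|A|!\,|A\cup B|}
  =\kappa.
\]
Also $(Sp)_\varnothing=p_\varnothing=\kappa$.  Any other report $B$ is
nonempty and omits label $1$.  Adding that label lowers its score on no
outcome in $\cA$, so $(Sp)_B\le(Sp)_{B\cup\{1\}}=\kappa$.
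\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounds}}\label{app:count}

\begin{proof}
The upper bound is part of Lemma~\ref{lem:random}.  Given a calibrated convex
surrogate of dimension $d$, take $V$ and $B_0$ from Lemma~\ref{lem:flat} for
the vector $p$ in~\eqref{eq:witness}.  Let $v\in V$ and $B\in\cA$.  For small
$\varepsilon>0$, both $p\pm\varepsilon v$ are weight vectors in $V$, so
\[
  (Sp)_B\pm\varepsilon(Sv)_B\le(Sp)_{B_0}\pm\varepsilon(Sv)_{B_0}.
\]
By Lemma~\ref{lem:tie}, $(Sp)_B=(Sp)_{B_0}$, and hence $(Sv)_B=(Sv)_{B_0}$.
Thus $S_{\cA,\cA}$ maps $V$ into the line of constant vectors.  It is
injective by Lemma~\ref{lem:pd}, so $1\ge\dim V\ge2^{s-1}+1-d$.
\end{proof}

\section{Proof of the matching upper bound}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Theorem~\ref{thm:bounds}, it suffices to check the hypotheses of
Lemma~\ref{lem:random} for the map~\eqref{eq:lambda}.  The function
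$\lambda_{[s]}$ is concave, so $\cC$ is convex, and $\lambda$ maps $\cC$ into
$\Delta_N$.  Let $e_\varnothing$ and $e_B$, $B\in\cP$, be the coordinate
vectors.  The points $0$, $e_\varnothing$, $e_B/|B|$, and $-e_B/|B^c|$ lie in
$\cC$ and are mapped to $\delta_{[s]}$, $\delta_\varnothing$, $\delta_B$, and
$\delta_{B^c}$.  So the image contains every point mass.

Fix an outcome $A$, and put $\gamma_D=|D|\bigl(\Jac(A,[s])-\Jac(A,D)\bigr)$
for $D\in\cY$.  Eliminating $\lambda_{[s]}$ gives
\[
  (L\lambda(u))_A
  =L_{A,[s]}+(L_{A,\varnothing}-L_{A,[s]})\,u_\varnothing
  +\sum_{B\in\cP}\bigl(\gamma_Bu_B^++\gamma_{B^c}u_B^-\bigr).
\]
The summand indexed by $B$ equals
$(\gamma_B+\gamma_{B^c})u_B^+-\gamma_{B^c}u_B$.  It is convex because
$\gamma_B+\gamma_{B^c}\ge0$ by~\eqref{eq:complement}.
\end{proof}

\section{The other empty-set convention}\label{app:empty}

Let $\Jac(\varnothing,\varnothing)=0$.  The empty report now scores zero on
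every outcome, and all other scores are as before.

For the lower bound, set $p_\varnothing=0$ in~\eqref{eq:witness}.  The support
is then $\cU$, and the proof of Lemma~\ref{lem:tie} gives
$\cU\subseteq\opt(p)$.  The matrix $S_{\cU,\cU}$ is unchanged, hence
nonsingular.  The argument of Appendix~\ref{app:count}, with $\cU$ in place of
$\cA$, gives $d\ge2^{s-1}-1$.

For the upper bound, fix $u_\varnothing=0$ in~\eqref{eq:lambda}, leaving
$2^{s-1}-1$ coordinates.  Convexity holds as in Appendix~\ref{app:exact}.  The
image of $\lambda$ contains $\delta_B$ for every nonempty $B$, and some
nonempty report is always optimal.  Lemma~\ref{lem:random} therefore gives
$\CCdim(\LJ)\le2^{s-1}-1$.

\end{document}
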